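# Retarded Learning: Matching Bounds for Every Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cumulative entropic Bayes risk for learning a distribution that differs from a Gaussian along one unknown direction. For every bounded potential, however irregular, the risk equals a variational expression $R^*$ up to an error $C(1+R^*)^{15/16}$. The constant depends only on the bound for the potential, and not on the dimension, the number of examples or the prior. One formula therefore covers the retarded phase, the transition and arbitrarily large samples. It yields the exact critical number of examples, and sharp constants in the learning curves of discontinuous distributions.

PACS numbers: 87.10.+e, 05.20.-y, 02.50.-r

A learner who searches high dimensional data for a hidden direction may gain nothing until the number of examples passes a critical value. This retardation was discovered with the replica method [1–4]. Herschkowitz and Opper [5] approached it rigorously, by bounding the cumulative entropic risk from both sides. Their inequalities are derived for any dimension $N$ and any number $m$ of examples, and they tolerate discontinuous densities. They do not meet, however, so they leave the risk undetermined.

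Replica formulas have since been proved for Gaussian spiked models [6], for the supervised counterpart of the problem [7], for some sparse versions of it [8], and for matrix models with structured priors [9,10]. These are limit theorems in which the amount of data is tied to the effective dimension. In our setting an error $o(m)$ would be uninformative as soon as the risk grows sublinearly. For that regime there are classical expansions [11], which need smoothness and a fixed dimension, and metric entropy bounds [12,13], which in general give the growth rate without the constant.

In this letter we prove upper and lower bounds whose difference is small *compared with the risk itself*, uniformly in $N$, in $m$ and in the prior. As far as we know, no such uniform result has been published for this model or its supervised counterpart. The proof compares the examples with an observation of the direction in Gaussian noise. It uses no concentration of overlaps and no derivative of the potential.

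We work in the model of [5]. Let $\gamma$ be the standard Gaussian measure, in any dimension. A direction $w$ is drawn from an arbitrary prior $\mu$ on the unit sphere of $\mathbb R^N$. Given $w$, the examples $x_1,\dots,x_m$ are independent with law
$$P(dx|w)=f(w\cdot x)\,\gamma(dx),\qquad f=e^{-V},\qquad \int f\,d\gamma=1.\tag{1}$$
We allow $V=+\infty$ and assume $0<\int f\ln f\,d\gamma<\infty$. The Bayes risk $R_m$ is the smallest possible sum, over $m$ successive predictions, of the expected Kullback–Leibler (KL) divergence between (1) and the prediction. It equals the mutual information $I(w;x_1,\dots,x_m)$ [5,12].

For a vector $c$ with $|c|^2=q\le1$ and a standard normal $Z$, put
$$f_c(x)=\mathbb E f\big(c\cdot x+\sqrt{1-q}\,Z\big),\qquad D(q)=\int f_c\ln f_c\,d\gamma,\qquad G(y)=D(1)-D(1-y).\tag{2}$$
Always predicting $\gamma$ has the trivial risk $mD(1)$, so the gain from learning is $\Delta R_m=mD(1)-R_m$.

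The Gaussian observation is $Y_t=tw+B_t$, with $B$ an independent Brownian motion in $\mathbb R^N$. Let $I_w(t)$ be the KL divergence between the law of $Y_t$ given $w$ and its unconditional law:
$$I_w(t)=-\mathbb E\ln\int e^{(v-w)\cdot B_t-t|v-w|^2/2}\,d\mu(v).\tag{3}$$
It is nondecreasing in $t$ by data processing. Its average over $w$ is $I(t)=I(w;Y_t)$. Define
$$K_m(t)=\max_{0\le y\le1}\Big\{mG(y)-\frac{ty}2\Big\},\qquad r_m(w)=\inf_{t\ge0}\{I_w(t)+K_m(t)\},\qquad R_m^*=\int r_m\,d\mu .\tag{4}$$
This is a formula of Hopf–Lax type, as in the Hamilton–Jacobi approach to inference [10].

Two kinds of possibly unbounded potentials are singled out in [5]. We call $V$ *smooth* if $\sqrt f$ is locally absolutely continuous and $F=4\int((\sqrt f)')^2d\gamma<\infty$. We call $V$ a *step* if $f=\Theta h$, where $\Theta$ is the Heaviside function, $h\ge0$ is $\gamma$-integrable and satisfies the same condition, and $h(0)>0$.

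**Theorem.** *The following hold for all $N$, $m$ and $\mu$.*

*(i) If $|V|\le b$, then, with $C$ depending only on $b$,*
$$|R_m-R_m^*|\le C\,(1+R_m^*)^{15/16}.\tag{5}$$

*(ii) If $V$ is smooth or a step, then $|R_m-R_m^*|\le\epsilon R_m^*+C(\epsilon,V)$ for every $\epsilon>0$.*

*(iii) For every $V$ and every $\epsilon>0$, $|R_m-R_m^*|\le\epsilon m+C(\epsilon,V)$.*

Part (i) assumes no regularity, so $V$ may also vary with $N$ and $m$.

We first collect some elementary facts. The risk is concave in $m$, so $R_m/m$ is nonincreasing and at most $D(1)$. For any reference law $Q$, the average KL divergence between the conditional law of the data and $Q$ equals the mutual information plus the divergence between the mixture and $Q$. We call this the *compensation identity*. If a label $j(w)\in\{0,1,\dots\}$ has entropy $H(j)$ and conditional priors $\mu_j$, then
$$0\le R_m-\mathbb E R_m(\mu_j)\le H(j)\le\epsilon\,\mathbb Ej+1/\epsilon\qquad(\epsilon>0).\tag{6}$$
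The last inequality comes from comparison with the law $(1-e^{-\epsilon})e^{-\epsilon j}$.

The function $G$ is continuous, nondecreasing and concave, with $G(0)=0$. For bounded $V$, write $u(q,B_q)=\mathbb E[f(B_1)|B_q]$ with a scalar Brownian motion. Itô's formula gives $D'(q)=\frac12\mathbb E[u_x^2/u]$ for $q<1$. This is nondecreasing because $(u,u_x)$ is a martingale and $u_x^2/u$ is jointly convex. Convexity of $D$ extends to all $V$ by truncation, and continuity at $q=1$ follows from lower semicontinuity of entropy. In particular, $K_m$ is convex and decreases to $0$.

For unit vectors $w,u$ with $w\cdot u=\rho$, we have
$$\mathrm{KL}(f_w\|f_{au})\ge G(1-\rho^2)\quad(|a|\le1),\qquad \mathrm{KL}(f_w\|f_{au})\le G(1-a^2)\quad(0\le a\le\rho).\tag{7}$$
Indeed, conditioning on $u\cdot x$ gives $\int f_w\ln f_{au}\,d\gamma=\int f_{\rho u}\ln f_{au}\,d\gamma\le D(\rho^2)$, which is the first bound. For the second we may take $0<a<1$. Let $T_af(x)=\mathbb Ef(ax+\sqrt{1-a^2}Z)$. These operators are symmetric, and $T_aT_{a'}=T_{aa'}$. Jensen's inequality gives $\ln T_af\ge T_{\sqrt{a/\rho}}\ln T_{\sqrt{a\rho}}f$, so
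$$\int T_\rho f\,\ln T_af\,d\gamma\ge D(a\rho)\ge D(a^2).$$
The integrals converge, since the logarithms grow at most quadratically and $f\gamma$ has a finite second moment.

The lower bound on the risk is the main step, and we treat it first. Until further notice $|V|\le b$, and $C$ depends only on $b$. To keep all errors on the scale of the risk, we cap the loss per example at a level $g>0$. Put $\tilde G=\min(G,g)$, extended as a constant beyond $y=1$, and define $\tilde K_n$ from $\tilde G$ as in (4). We shall prove
$$R_m\ge\int\inf_t\{I_w(t)+\tilde K_m(t)\}\,d\mu(w)-CS^{7/8}\ln(2+S),\qquad S=mg.\tag{8}$$

We may assume $g\le D(1)\le b$. We may also assume that $S$ is large, because the infimum is at most $S$. Put $\delta=S^{-1/8}$.

Finally, we may assume that $\mu$ has finite support. To see this, round $w$ to finer and finer nets. Then $R_m$ converges, because $w\mapsto f_w$ is uniformly bounded and continuous in $L^2(\gamma)$. The functions (3) converge uniformly in $w$ and in bounded $t$. Restricting the infimum to $t\le t_1$ changes it by at most $\tilde K_m(t_1)$, which tends to $0$.

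Let $\mathcal I(\nu)$ be the information in one example under a prior $\nu$. The first lemma says that this is small only if $w$ can be approximated from a short list. The length of the list does not depend on the dimension or on the length scale of $\nu$.

**Lemma 1.** *For every probability $\nu$ on the support of $\mu$ there is a set $\mathcal C\subset\mathbb R^N$ containing $0$, with $\ln|\mathcal C|\le C\delta^{-4}\ln S$, such that*
$$\mathcal I(\nu)\ge\int\tilde G\big(\operatorname{dist}(w,\mathcal C)^2\big)\,d\nu(w)-C\delta g.\tag{9}$$

*Proof.* We use an energy increment, as in the weak regularity lemma [14]. For related decompositions of measures see [15].

If $\mathcal I(\nu)\ge g$, take $\mathcal C=\{0\}$. Suppose then that $\mathcal I(\nu)<g$. Let $\hat f_l$ be the coefficients of $f$ in the orthonormal Hermite basis, and put $\kappa(r)=\sum_{l\ge1}\hat f_l^2r^l$. Mehler's formula gives, in $L^2(\gamma)$,
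$$\langle f_c-1,f_{c'}-1\rangle=\kappa(c\cdot c').\tag{10}$$
The function $\kappa$ increases on $[0,1]$, and $\kappa(r)\le\kappa(|r|)$.

For densities bounded by $e^b$, the squared $L^2$ distance is at most $2e^b$ times the KL divergence. Hence $\iint\|f_w-f_v\|^2d\nu\,d\nu\le4e^bg$. Since $1-r^{2l}\le2(1-r^l)$, there is a unit vector $v_0$ with
$$\int\big[\kappa(1)-\kappa((w\cdot v_0)^2)\big]\,d\nu(w)\le4e^bg.$$
Put $\Gamma=4e^bg/\delta$. Discard the points where the integrand exceeds $\Gamma$, which have mass at most $\delta$. Split the rest of the support into $A_+$ and $A_-$ by the sign of $w\cdot v_0$.

For a nonempty subset $A$ of $A_+$ or of $A_-$, let $\nu_A$ be the conditional measure and $\bar f_A=\int f_w\,d\nu_A$. Let $c=c(A)$ be the point of the convex hull of $A$ nearest to the origin. Then $w\cdot c\ge|c|^2$ on this hull. Also $|c|\ge\min_A|w\cdot v_0|$, so
$$\kappa(1)-\kappa(|c|^2)\le\Gamma.$$

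Put $\eta=\delta^2$, and call $A$ *regular* if $\|\bar f_A-f_c\|^2\le\eta\Gamma$. If $A$ is not regular, there is $v\in A$ for which the $\nu_A$-average of $\langle f_w-f_c,f_v-f_c\rangle$ exceeds $\eta\Gamma$. By (10),
$$\langle f_w-f_c,f_v-f_c\rangle\le\kappa(|w\cdot v|)-\kappa(c\cdot v)\le\Gamma.$$
So for one choice of $v'=\pm v$ the set
$$A'=\{w\in A:\ w\cdot v'\ge0,\ \ \kappa(w\cdot v')\ge\kappa(c\cdot v)+\eta\Gamma/2\}$$
has $\nu_A(A')\ge\eta/4$.

Let $c'=c(A')$ and $\Delta=\kappa(|c'|^2)-\kappa(|c|^2)\le\Gamma$. We have $|c|^2\le c\cdot c'\le|c'|^2$, and therefore $\|f_{c'}-f_c\|^2\le\Delta$. Since $c'\cdot v'\ge\min_{A'}w\cdot v'$,
$$\begin{aligned}\eta\Gamma/2&\le\kappa(c'\cdot v')-\kappa(c\cdot v')\\&=\langle f_{c'}-f_c,f_{v'}-f_c\rangle+\kappa(c\cdot c')-\kappa(|c|^2)\le\sqrt\Delta\,\|f_{v'}-f_c\|+\Delta .\end{aligned}$$
If $v'=v$, then $\|f_{v'}-f_c\|^2\le\Gamma$. If $v'=-v$, then $A$ contains two points with nonpositive inner product, so $|c|^2\le1/2$. This forces $\Gamma\ge\kappa(1)/2$, and so $\|f_{v'}-f_c\|^2\le4\kappa(1)\le8\Gamma$. In both cases $\Delta\ge\eta^2\Gamma/64$.

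The passage from $A$ to $A'$ can thus be repeated at most $64/\eta^2$ times. Hence every $A$ contains a regular subset of relative mass at least $(\eta/4)^{64/\eta^2}$. Remove such subsets until at most mass $\delta$ remains in each of $A_\pm$. This produces at most $\delta^{-1}(4/\eta)^{64/\eta^2}$ disjoint regular cells, which cover all but mass $3\delta$.

On a regular cell write $c=|c|u$ with $u$ a unit vector. The compensation identity, (7) and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathcal I(\nu_A)=\int\mathrm{KL}(f_w\|f_c)\,d\nu_A-\mathrm{KL}(\bar f_A\|f_c)\ge\int G\big(1-(w\cdot u)^2\big)\,d\nu_A-e^b\eta\Gamma .$$
Here $e^b\eta\Gamma\le C\delta g$. Moreover $\mathcal I(\nu)\ge\sum_A\nu(A)\mathcal I(\nu_A)$ by (6).

For $0\le j\le\lceil1/\delta\rceil$, let $a_j$ be the least $a\in[0,1]$ with $\tilde G(1-a^2)\le j\delta g$. Let $\mathcal C$ consist of $0$ and the points $\pm a_ju$, over all cells and all $j$. For $w$ in a cell, take the least $j$ with $\tilde G(1-(w\cdot u)^2)\le j\delta g$. Then $a_j\le|w\cdot u|$, so $\operatorname{dist}(w,\mathcal C)^2\le1-a_j^2$. It follows that
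$$\tilde G\big(\operatorname{dist}(w,\mathcal C)^2\big)\le G\big(1-(w\cdot u)^2\big)+\delta g.$$
The uncovered mass contributes at most $3\delta g$, and (9) follows. ∎

The sets $\mathcal C$ constructed here come from a finite family, so they can be chosen measurably in $\nu$.

Next we smooth $\tilde K_n$ in $n$. Let $\theta=1/(1+\delta m)$ and $\mathbb P(X=i)=\theta(1-\theta)^i$ for $i\ge0$, so that $\mathbb EX=\delta m$. Put
$$k_n(t)=\mathbb E\tilde K_{n+X}(t),\qquad d_n(t)=k_n(t)-k_{n-1}(t)\in[0,g].$$

**Lemma 2.** *Let $n\ge1$ and $t,y,\xi\ge0$. Suppose that $k_n(t)-k_n(t')\le(t'-t)y/2+\xi$ for all $t'\ge t$. Then, for every $h>0$,*
$$d_n(t)\le\tilde G(y)+\theta h+g\xi/h.\tag{11}$$

*Proof.* The geometric weights give $d_n=\theta(k_n-\tilde K_{n-1})$. This settles the case $k_n(t)\le h$. Otherwise choose $t'>t$ with $k_n(t)-k_n(t')=h$. As $\tilde K_{n-1}$ is nonincreasing, $d_n(t)\le d_n(t')+\theta h$.

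Let $y_i$ attain the maximum in $\tilde K_i(t')$. Then
$$\tilde K_i(t')-\tilde K_{i-1}(t')\le\tilde G(y_i),\qquad \tilde K_i(t)-\tilde K_i(t')\ge(t'-t)y_i/2.$$
Averaging over $i=n+X$ and using concavity gives $d_n(t')\le\tilde G(\bar y)$, where $\bar y=2h/(t'-t)$. The hypothesis gives $y\ge(1-\xi/h)\bar y$. Concavity then yields $\tilde G(\bar y)\le\tilde G(y)+g\xi/h$. ∎

We now prove (8). Choose a grid $\mathcal T=\{0=t_0<t_1<\cdots\}$ on which $k_m$ drops by $1$ at each step, stopping when $k_m\le1$. Then $|\mathcal T|\le2S+2$. Since $\tilde K_n(t)=n\tilde K_1(t/n)$ with $\tilde K_1$ convex, the drop of $k_n$ over an interval is nondecreasing in $n$. So rounding $t$ down to the grid changes $k_n(t)$ by at most $1$, for every $n\le m$.

Let $\mathcal F_{s,t}$ be generated by $x_1,\dots,x_s$ and by $Y$ up to time $t$. Let $\nu_{s,t}$ be the corresponding posterior, and put $\imath(s,t)=\ln[\nu_{s,t}(w)/\mu(w)]$ at the true $w$. We follow a free energy over the grid, as in prediction with exponential weights [16]:
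$$\Psi_s=-\frac1\delta\ln\sum_{t\in\mathcal T}e^{-\delta[\imath(s,t)+k_{m-s}(t)]}.\tag{12}$$
Keeping only the term $t=0$ gives $\mathbb E\Psi_m\le R_m+\delta S$.

For $s=0$ we use Chen's theorem [17, Theorem 1]. It states that if $U$ is a convex function of a standard Gaussian vector, with $\mathbb Ee^{\lambda U}<\infty$ for all $\lambda>0$, then $\lambda^{-1}\ln\mathbb Ee^{\lambda U}$ is convex in $\lambda$, the value at $0$ being $\mathbb EU$. Given $w$, the variable $U=-\imath(0,t)$ is the logarithm in (3). It is convex and Lipschitz in $B_t$, and $\mathbb Ee^U=1$. Hence
$$\mathbb E\big[e^{-\delta\imath(0,t)}\,\big|\,w\big]\le e^{-\delta(1-\delta)I_w(t)}.$$
Jensen's inequality and $k_m\ge\tilde K_m$ now give
$$\mathbb E\Psi_0\ge\int\inf_t\{I_w(t)+\tilde K_m(t)\}\,d\mu-\delta S-\delta^{-1}\ln|\mathcal T|.\tag{13}$$
It remains to show that $\mathbb E[\Psi_{s+1}-\Psi_s]\ge-C\delta g\ln S$ for each $s<m$.

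Put $n=m-s$. Let $\omega_t$ be the normalized weights in (12), and draw $\tau\in\mathcal T$ with these probabilities, given $(w,x_1,\dots,x_s,Y)$. The next example increases $\imath(s,t)$ by $z=\ln(f_w/\bar f_t)(x_{s+1})$, where $\bar f_t=\int f_v\,d\nu_{s,t}(v)$. As $|z|\le2b$, Taylor's formula with integral remainder gives
$$e^{-\delta z}-1+\delta z\le\delta^2e^{2b}(e^{-z}-1+z).$$
So the average of $e^{-\delta z}$ over $x_{s+1}$ is at most $1-\delta(1-C\delta)\mathrm{KL}(f_w\|\bar f_t)$. Using $-\ln a\ge1-a$ and $1\le e^{\delta d_n}\le1+\delta d_n+\delta^2g^2$, we obtain
$$\mathbb E[\Psi_{s+1}-\Psi_s]\ge(1-C\delta)\,\mathbb E\,\mathrm{KL}(f_w\|\bar f_\tau)-\mathbb Ed_n(\tau)-C\delta g.\tag{14}$$

For each $t\in\mathcal T$, define the $\mathcal F_{s,t}$-measurable probability
$$\nu^t(v)=\frac{\mathbb P(w=v,\ \tau=t\mid\mathcal F_{s,t})}{\mathbb P(\tau=t\mid\mathcal F_{s,t})},$$
with $\nu^t=\mu$ when the denominator vanishes. Let $\mathcal C^t$ be its set from Lemma 1, and put $y=\operatorname{dist}(w,\mathcal C^\tau)^2$. The density $\bar f_t$ is also $\mathcal F_{s,t}$-measurable. Conditioning on $\mathcal F_{s,t}$ and $\{\tau=t\}$, and using the compensation identity, therefore gives
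$$\mathbb E\,\mathrm{KL}(f_w\|\bar f_\tau)\ge\mathbb E\,\mathcal I(\nu^\tau)\ge\mathbb E\tilde G(y)-C\delta g.\tag{15}$$

The same lists limit what can still be learned from $Y$. For grid points $t<t'$ and $c\in\mathcal C^t$, put
$$L_v=e^{v\cdot(Y_{t'}-Y_t)-(t'-t)|v|^2/2},\qquad W_1=\frac{L_c}{\int L_v\,d\nu_{s,t}(v)},$$
$$W_2=e^{\delta(w-c)\cdot(B_{t'}-B_t)-\delta^2(t'-t)|w-c|^2/2}.$$
Given $\mathcal F_{s,t}$, both $W_1$ and $W_2$ have mean one. Bayes' rule gives the identity
$$\imath(s,t')-\imath(s,t)=\tfrac12(1+\delta)(t'-t)|w-c|^2+\ln W_1+\delta^{-1}\ln W_2.\tag{16}$$
Let $\Sigma$ be $1$ plus the sum of $W_1+W_2$ over all $t,t',c$. Then $\mathbb E\ln\Sigma\le\ln\mathbb E\Sigma\le C\delta^{-4}\ln S$.

From $\omega_{t'}\le1$ we get, for grid points $t'\ge\tau$,
$$k_n(\tau)-k_n(t')\le\imath(s,t')-\imath(s,\tau)+\delta^{-1}\ln(1/\omega_\tau).$$
Insert (16), with $c$ the point of $\mathcal C^\tau$ nearest to $w$, and round an arbitrary $t'\ge\tau$ down to the grid. The hypothesis of Lemma 2 then holds at $\tau$, with $(1+\delta)y$ in place of $y$ and
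$$\xi=1+\delta^{-1}\ln(1/\omega_\tau)+2\delta^{-1}\ln\Sigma.$$
Since $\mathbb E\ln(1/\omega_\tau)\le\ln|\mathcal T|$, we have $\mathbb E\xi\le C\delta^{-5}\ln S$. Take $h=\delta^{-6}$, so that $\theta h\le\delta g$. As $\tilde G((1+\delta)y)\le\tilde G(y)+\delta g$, the bound (11) gives
$$\mathbb Ed_n(\tau)\le\mathbb E\tilde G(y)+C\delta g\ln S.$$
With (14) and (15), this is the required estimate for one step. Summing over $s$ proves (8).

The cap can be removed at the price of a few more examples. Suppose that $r_m(w)\ge r\ge1$ for almost every $w$. Put
$$\epsilon=r^{-1/15},\qquad n=m+\lceil\epsilon m\rceil,\qquad g=r/(n-m),$$
so that $ng\le2r^{16/15}$. We claim that $\tilde K_n(t)\ge\min\{K_m(t),r\}$.

Let $y$ attain $K_m(t)$. If $G(y)\le g$, the claim is clear. Otherwise take $y_0<y$ with $G(y_0)=g$. Concavity gives $mG(y_0)-ty_0/2\ge0$, and hence $\tilde K_n(t)\ge(n-m)g=r$.

Now (8), with $n$ examples, gives $R_n\ge r-Cr^{14/15}\ln(2+r)$. Since $R_n\le(1+\epsilon)R_m+D(1)$, we conclude that
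$$R_m\ge r-Cr^{15/16}.\tag{17}$$
This also holds trivially for $0\le r<1$.

For a general prior use the label $j=\lfloor r_m(w)\rfloor$, with probabilities $p_j$. By (3), replacing $\mu$ by $\mu_j$ lowers $I_w(t)$ by at most $\ln(1/p_j)$. So (17) applies to $\mu_j$ with $r=(j-\ln(1/p_j))_+$. By (6) and Jensen's inequality,
$$R_m\ge\mathbb Ej-H(j)-C(\mathbb Ej)^{15/16},\qquad H(j)\le2\sqrt{\mathbb Ej}.$$
As $R_m^*-1\le\mathbb Ej\le R_m^*$, this is the lower bound in (5).

We turn to the upper bound. It holds for every potential, and $C$ now denotes an absolute constant. Like [5], we predict with the smoothed densities $f_c$, but we apply them to short blocks of examples. Fix $0<\epsilon\le1/2$.

**Lemma 3.** *Under a prior with mean $\bar w$, the information in $\ell$ examples is at most $(1+\epsilon)\ell\,G(1-|\bar w|^2)+4/\epsilon$.*

*Proof.* Write $\bar w=|\bar w|u$ with $u$ a unit vector. Put $\rho=w\cdot u$ and $j=\lceil\ell G(1-\rho^2)\rceil$. Let $a_j$ be the least $a\in[0,1]$ with $\ell G(1-a^2)\le j$. Then $a_j\le|\rho|$.

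Given $j$ and the sign of $\rho$, use the product of $\ell$ copies of $f_{\pm a_ju}$ as the reference law. By (7), the conditional information is at most $j$. The total is therefore at most $\mathbb Ej+H(j)+\ln2$. Concavity gives $\mathbb Ej\le1+\ell G(1-|\bar w|^2)$, and (6) completes the proof. ∎

We now trade blocks of examples for Gaussian observation time. This is an interpolation of the kind used in [7,18]. Let $I(s,t)$ be the information about $w$ in $\mathcal F_{s,t}$. The I–MMSE identity [19] states that
$$2\partial_tI(s,t)=1-\mathbb E\big|\mathbb E[w|\mathcal F_{s,t}]\big|^2.$$
The right side is nonincreasing in $t$, so $I(s,t)$ is concave in $t$.

Fix $t_*>0$. Divide the examples into at most $2\epsilon^{-2}$ blocks of lengths $\ell\le\lceil\epsilon^2m\rceil$. Assign to a block the time $\sigma=(1+\epsilon)t_*\ell/m$. Apply Lemma 3 to the posterior, and use $mG(y)\le K_m(t_*)+t_*y/2$. For $t\ge\sigma$ this gives
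$$I(s+\ell,t)-I(s,t)\le(1+\epsilon)\frac\ell mK_m(t_*)+\frac4\epsilon+I(s,t)-I(s,t-\sigma).\tag{18}$$
For every $t$, the left side is also at most $R_{s+\ell}-R_s$, by conditional independence.

Let $z$ be exponential with mean $\epsilon(1+\epsilon)t_*$, and put $\bar I(s,t)=\mathbb EI(s,t+z)$. Use (18) at $t+z$ when $z\ge\sigma$, and the other bound when $z<\sigma$. The latter event has probability at most $\epsilon+1/(\epsilon m)$. Since $z$ is memoryless,
$$\bar I(s+\ell,t)\le\bar I(s,t+\sigma)+(1+\epsilon)\frac\ell mK_m(t_*)+\frac4\epsilon+\Big(\epsilon+\frac1{\epsilon m}\Big)(R_{s+\ell}-R_s).$$

Sum these inequalities along the path from $(m,0)$ to $(0,(1+\epsilon)t_*)$. At the start, $\bar I(m,0)\ge R_m$. At the end, concavity gives $\bar I(0,(1+\epsilon)t_*)\le(1+\epsilon)^2I(t_*)$. Therefore
$$R_m\le(1+C\epsilon)\{I(t_*)+K_m(t_*)\}+C\epsilon^{-3}+2D(1)/\epsilon.\tag{19}$$
This also holds for $t_*=0$, because $K_m(0)=mD(1)$.

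To let $t_*$ depend on $w$, put $t_j=\min\{t:K_m(t)\le j\}$ for integers $j\ge1$. Let $j(w)$ be the least minimizer of $I_w(t_j)+j$. As $I_w$ is nondecreasing, the minimum is at most $r_m(w)+1$. By the compensation identity, the Gaussian information of $\mu_j$ at time $t_j$ is at most $\int I_w(t_j)\,d\mu_j$. Applying (19) to each $\mu_j$ and using (6), we obtain
$$R_m\le(1+C\epsilon)R_m^*+C\epsilon^{-3}+2D(1)/\epsilon.\tag{20}$$
The choice $\epsilon=\frac12(1+R_m^*)^{-1/4}$ completes the proof of (i). Inequality (20) also gives the upper bounds in (ii) and (iii).

For the lower bounds in (ii) and (iii), we clip $f$. For large $i$, fix levels $0<a_i^-<1<a_i^+$ by
$$\int(a_i^--f)_+\,d\gamma=\int(f-a_i^+)_+\,d\gamma=1/i.$$
Let $f^{(i)}$ be $f$ clipped to $[a_i^-,a_i^+]$. It is a density with a bounded potential.

For a variable $\Xi\ge0$, write
$$\operatorname{Ent}\Xi=\mathbb E\,\Xi\ln\Xi-\mathbb E\Xi\,\ln\mathbb E\Xi=\inf_{z>0}\mathbb E\int_z^\Xi\frac{\Xi-a}{a}\,da.$$
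Clipping both $\Xi$ and $z$ cannot increase the last integral. So clipping does not increase $\operatorname{Ent}$.

Now $\mathcal I(\nu)=\int\operatorname{Ent}_{w\sim\nu}f(w\cdot x)\,d\gamma(x)$. A clipped example is therefore no more informative than an original one, whatever the prior. Replacing the examples one at a time gives $R_m\ge R_m^{(i)}$. Similarly,
$$G(y)=\int\operatorname{Ent}f(x+\sqrt y\,Z)\ \mathcal N(0,1-y)(dx)\tag{21}$$
shows that $G^{(i)}$ increases with $i$. Its limit is $G$ by dominated convergence, and the convergence is uniform by Dini's theorem. Since $K_m^{(i)}\ge K_m-m\|G-G^{(i)}\|_\infty$, part (i) applied to $f^{(i)}$ proves (iii).

For (ii) we need uniform convergence of the ratio $G^{(i)}/G$. Only the limit $y\to0$ is in question.

If $V$ is smooth, the Gaussian logarithmic Sobolev inequality in (21) gives $G(y)\le Fy/2$. Fatou's lemma gives
$$\liminf_{y\to0}\frac{G^{(i)}(y)}y\ge\frac12\int_{a_i^-<f<a_i^+}\frac{(f')^2}f\,d\gamma,$$
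and the right side tends to $F/2$ as $i\to\infty$.

If $V$ is a step, let $\Phi$ be the normal distribution function, and put
$$\Lambda=-\frac{h(0)}{\sqrt{2\pi}}\int_{-\infty}^\infty\Phi(s)\ln\Phi(s)\,ds.$$
Split the entropy in (21) by the chain rule, according to the sign of $x+\sqrt yZ$. The conditional part is $O(y)$, by the logarithmic Sobolev inequality for $h$. With $p$ the Lebesgue density of $f\gamma$, the other part equals
$$-\sqrt y\int_0^\infty p(s\sqrt y)\;\mathbb E\ln\Phi\big((1-y)s+\sqrt{1-y}\,Z\big)\,ds\sim\Lambda\sqrt y.$$
Here the range $s\sqrt y>1$ is exponentially small, and dominated convergence applies to the rest. For $G^{(i)}$, substitute $x=s\sqrt y$ in (21). Two applications of Fatou's lemma give
$$\liminf_{i\to\infty}\,\liminf_{y\to0}\,G^{(i)}(y)/\sqrt y\ge\Lambda.$$

In both cases, then, some $i$ has $G^{(i)}\ge(1-\epsilon)G$ on all of $[0,1]$. For $n=\lceil m/(1-\epsilon)\rceil$ we have $K_n^{(i)}\ge K_m$. Part (i) gives
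$$\frac{R_m}{1-\epsilon}+D(1)\ge R_n\ge R_n^{(i)}\ge(1-\epsilon)R_m^*-C(\epsilon,V).$$
This proves (ii) and completes the proof of the theorem. ∎

To locate the end of the retarded phase, consider a *homogeneous* prior, meaning one that is invariant under a group of orthogonal maps acting transitively on its support. Then $I_w=I$. Put $J(y)=\sup_{t\ge0}\{I(t)-ty/2\}$. Since $I$ and $G$ are concave, (4) becomes
$$R_m^*=\inf_{t,y}\{J(y)+K_m(t)+ty/2\}=\inf_{0\le y\le1}\{mG(y)+J(y)\}.\tag{22}$$

For the uniform prior on the sphere,
$$\tfrac{N-1}2\ln(1+t/N)\le I(t)\le\tfrac N2\ln(1+t/N).$$
The upper bound is the Gaussian channel capacity. For the lower bound, write a Gaussian input of covariance $\mathrm{Id}/N$ as $\varrho w$, where $\mathbb E\varrho^2=1$ and $\operatorname{Var}\varrho\le1/N$. Its information attains the capacity. The radius accounts for at most $\frac12\ln(1+t/N)$ of it, and the direction for $\mathbb EI(t\varrho^2)\le I(t)$.

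So for a bounded, smooth or step potential,
$$R_m\sim\min_q\{m[D(1)-D(q)]+N\phi(q)\},\qquad\phi(q)=-\tfrac12[q+\ln(1-q)],\tag{23}$$
as $N$ and $m$ tend to infinity *at any relative speed*. When $m/N\to\alpha<\infty$, part (iii) gives, for every potential,
$$\frac{\Delta R_m}N\to\max_q\{\alpha D(q)-\phi(q)\}.\tag{24}$$
This is the replica prediction [2,4]. Learning is retarded exactly for
$$\alpha\le\alpha_c=\inf_{0<q<1}\frac{\phi(q)}{D(q)}.\tag{25}$$

For the uniform prior on the hypercube, $I(t)=Ni_0(t/N)$ with $i_0(r)=r-\mathbb E\ln\cosh(r+\sqrt rZ)$. Equations (23)–(25) then hold with $\phi(q)=\sup_r\{i_0(r)-r(1-q)/2\}$.

These results can be compared directly with those of [5] for the sphere. The lower bound on $\Delta R_m/N$ found there is (24) with the term $q/2$ omitted. For a centered projection $\lambda=w\cdot x$, it is also asserted there that learning is retarded up to $(1-\mathbb E\lambda^2)^{-2}$.

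That assertion is correct for a Gaussian projection of variance $1+A$. In that case $D(q)=\frac12[Aq-\ln(1+Aq)]$, and (25) gives $\alpha_c=A^{-2}$. It cannot hold for all potentials. A centered non-Gaussian projection of unit variance makes the asserted value infinite, whereas (25) is finite. The infimum must include macroscopic $q$, in line with the first order transitions found by replicas in [3].

The control of the relative error matters most far beyond the transition. We found above that $G(y)\sim Fy/2$ for smooth potentials and $G(y)\sim\Lambda\sqrt y$ for steps. For homogeneous priors this gives
$$R_m\sim I(Fm)\quad\text{(smooth)},\qquad R_m\sim\inf_{t>0}\Big\{I(t)+\frac{\Lambda^2m^2}{2t}\Big\}\quad\text{(step)},\tag{26}$$
along any sequence of problems for which the right side diverges and is $o(m)$.

To see this, note that the right side is (22) with $G$ replaced by its asymptotic form. The ratio of the two functions is bounded above and below on $(0,1]$. Both infima are therefore $o(m)$, so they are approached at $y\to0$, where the ratio tends to one. Part (ii) then gives (26).

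On a sphere of fixed dimension $N\ge2$, (26) gives $\frac{N-1}2\ln m$ and $(N-1)\ln m$, in agreement with the two scalings noted in [5]. It also applies when the effective dimension grows with the sample. Let $N\ge m$, and let the coordinates $w_l$ have independent uniform signs, with $w_l^2$ proportional to $l^{-1/\beta}$ for some $0<\beta<1$. A Riemann sum gives $I(t)\sim B_0t^\beta$ for $1\ll t^\beta\ll N$, where
$$B_0=\zeta(1/\beta)^{-\beta}\int_0^\infty i_0(x^{-1/\beta})\,dx.$$
A smooth potential then has $R_m\sim B_0(Fm)^\beta$, while a step has
$$R_m\sim(1+\beta)B_0\Big(\frac{\Lambda^2m^2}{2\beta B_0}\Big)^{\beta/(1+\beta)}.$$
Both risks are $o(m)$ and $o(N)$, so a limit theorem normalized by $m$ or by $N$ would record them as zero.

To summarize, the entropic risk of learning a symmetry direction is fixed to leading order by two functions: the entropy $D$ of the smoothed projection, and the information that Gaussian observations carry about the direction. For bounded, smooth and step potentials this holds whenever the risk is large, with no relation imposed between $N$ and $m$. For other unbounded potentials we have proved only the additive estimate (iii), and we do not claim that the exponent $15/16$ is optimal. It would be interesting to find the true order of the error, and to treat several hidden directions.
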